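# Design-Specific Minimax Limits and Saturation in Partial Information Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial information transfer aims to use, for each covariate, all sources that agree with the target on that covariate. The guarantees available for the conditional spike-and-slab prior require a gap: every discrepancy, on every covariate, must be either negligible or detectable. We determine what is possible without the gap. For every collection of designs with restricted eigenvalues, the minimax error for a target coefficient equals the value of an explicit convex program, up to logarithmic factors. The result extends to unknown transferable sources. The lower bound needs no condition on the designs and appears to be new even for one dataset. It rests on a compound Poisson construction in which a sparse vector imitates a dense one with exponentially small error. As a consequence, transfer saturates. With Gaussian designs, sources that have $n$ observations and $t$ discrepancies each are together worth at most about $(n/t)^2$ observations. This holds even when they are exponentially numerous and all share the coefficient of interest. With random designs, an arbitrarily small unknown covariate shift produces nearly the same limit.

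## 1 Introduction

Transfer learning improves a small high-dimensional study by borrowing from related ones. Much of its theory measures similarity by the $\ell_1$ distance between coefficient vectors (Li et al., 2022; Tian and Feng, 2023). Zhang et al. (2024) observe that a source may differ greatly from the target on a few covariates and agree with it on the rest. Their method, CONCERT, uses a conditional spike-and-slab prior to exploit this $\ell_0$ structure. Their theory assigns to covariate $j$ the sample size $n^{(j)}$ of all datasets that share its coefficient, and detects signals of order $(\log p/n^{(j)})^{1/2}$.

This conclusion relies on a gap, imposed by their Assumptions 1(iii) and 6. A discrepancy in source $k$ must be negligible or at least of order $(\log p/n_k)^{1/2}$. The condition involves all covariates, including those of no interest. If the benefit of transfer were fully covariate-specific, small discrepancies on the other covariates would be harmless. We ask how much the sources are worth for covariate $j$ when such discrepancies are allowed.

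One difficulty is that the answer must depend on the designs. For convex parameter sets such as $\ell_1$ balls, the optimal error for a given design is known (Donoho, 1994; Armstrong et al., 2020). Sparse vectors form a union of subspaces. The general theory for unions (Cai and Low, 2004) leaves a factor equal to the square root of the logarithm of their number, which here is polynomial in the sparsity. The lower bound of Cai and Guo (2017) concerns a worst case over Gaussian design distributions and does not identify the error for a given design.

A second difficulty is the number of sources. Combining debiased Lasso estimates gives pooled accuracy for up to about $n/t^2$ datasets of size $n$ and sparsity $t$ (Lee et al., 2017; Battey et al., 2018; Maity et al., 2022). For homogeneous data this restriction disappears once the raw data are pooled. To show that it is intrinsic for heterogeneous data, one needs alternatives that stay indistinguishable over very many sources. The Cai–Guo construction does so only when there are fewer than about $p/t^2$ sources.

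We address both difficulties with one device. Random sparse jumps along the columns of any design can imitate a deterministic dense shift of the coefficients. The total variation error decays exponentially in a tuning parameter.

This yields four results. First, we characterize the minimax error design by design, up to a logarithmic factor. Second, we extend the characterization to unknown transferable sources. Third, we show that every collection of designs has a limited average effective sample size, and we find exact rates for Gaussian designs in two regimes. Fourth, we show that saturation persists for random designs under any fixed amount of covariate shift.

Several earlier ideas enter the argument. Moment matching goes back to Lepski et al. (1999), and random sparsification of $\ell_1$ vectors to Maurey. In the sequence model, Cai and Jin (2010), Carpentier et al. (2021) and Kotekal and Gao (2024) hide a location shift behind sparse effects. These are the closest antecedents of our construction, whose new feature is that it applies to arbitrary correlated and overcomplete designs. Chen et al. (2026) prove a quadratic sample size barrier for sup-norm recovery when the noise may also be adversarial. Huang et al. (2023) and Chakraborty and Maity (2026) study related minimax questions for sparse heterogeneity and unknown source biases.

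Section 2 gives the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

We observe a target $k=0$ and sources $k=1,\dots,K$:
$$y^{(k)}=X^{(k)}\beta^{(k)}+\varepsilon^{(k)},\qquad X^{(k)}\in\mathbb R^{n_k\times p}.$$
The errors are independent $N(0,1)$ and $p\ge2$. The designs are fixed and have no zero columns. Put $N=\sum_kn_k$ and $\ell=\log\{2p(K+1)\}$.

Fix a covariate $j$, and let $x_k$ be the $j$th column of $X^{(k)}$. Let $\bar A_k$ be $X^{(k)}$ with its columns scaled to unit length, and let $A_k$ be $\bar A_k$ without column $j$. Then
$$X^{(k)}\beta^{(k)}=\theta_kx_k+A_k\gamma_k,\qquad \theta_k=\beta_j^{(k)}.$$
We estimate $\theta=\theta_0$. For integers $0\le t_k<p$ and $r\ge0$, the parameter space is
$$\Theta_j(r)=\big\{\|\gamma_k\|_0\le t_k\text{ for all }k,\quad |\{k:\theta_k\ne\theta\}|\le r\big\}.$$
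No lower or upper bound is placed on the nonzero coefficients. The minimax error is
$$R_j(r)=\inf\Big\{u:\ \text{some }\hat\theta\text{ has }\sup_{\Theta_j(r)}P(|\hat\theta-\theta|>u)\le0.1\Big\}.$$
We call $R_j(r)^{-2}$ the *effective sample size* of covariate $j$.

**Remark 1.** Consider the usual formulation $\|\beta^{(0)}\|_0\le s$, $\|\beta^{(k)}-\beta^{(0)}\|_0\le t$, with at most $r$ sources differing at $j$. It contains our class with $t_k=\lfloor(t-1)/2\rfloor$ for $k\ge1$ and any $t_0\le\min(s-1,t_1)$. It is contained in our class with $t_0=s$ and $t_k=s+t$. Our lower bounds therefore apply to it, and the budgets match up to constants when $s\asymp t$. Remark 3 treats $s\gg t$.

### 2.1 Weighted Debiasing for a Shared Covariate

In each dataset, minimize $\frac12\|y^{(k)}-\bar A_kg\|_2^2+6\sqrt\ell\,\|g\|_1$. Let $\hat\gamma_k$ be the solution without its $j$th entry, and set $\hat\gamma_k=0$ if $t_k=0$. Write $\tilde y_k=y^{(k)}-A_k\hat\gamma_k$.

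Following Zhang and Zhang (2014) and Javanmard and Montanari (2014), we choose weights that balance noise against correlation with the other columns. Let $v_k$ attain
$$\rho_k=\min\{\|v\|_2+t_k\|A_k^\top v\|_\infty:\ v^\top x_k=1\},$$
and put $\hat\theta_k=v_k^\top\tilde y_k$. The number $\rho_k$ measures how well dataset $k$ resolves its own coefficient.

### 2.2 Screening and Pooling across Sources

Let $\bar\rho$ be the smaller of $\rho_0$ and the $(2r+1)$th smallest of $\rho_1,\dots,\rho_K$. The latter is infinite if $K\le2r$. Put $\tilde\rho_k=\max(\rho_k,\bar\rho)$.

If $\bar\rho=\rho_0$, let $\check\theta=\hat\theta_0$. Otherwise let $\check\theta$ be the median of $\hat\theta_k$ over the $2r+1$ sources with smallest $\rho_k$. Let $L=144\phi^{-2}\sqrt\ell$, with $\phi$ from Assumption 2 below. Set $\hat c_0=0$ and
$$\hat c_k=(\hat\theta_k-\check\theta)\,1\{|\hat\theta_k-\check\theta|>2L\tilde\rho_k\},\qquad k\ge1.$$

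Call $w=(w_0,\dots,w_K)$ *feasible* if $\sum_kw_k^\top x_k=1$. Our estimator is
$$\hat\theta(w)=\sum_{k=0}^Kw_k^\top(\tilde y_k-\hat c_kx_k).$$
Its bias is governed by
$$\mathcal B_r(w)=\sum_{k=0}^Kt_k\|A_k^\top w_k\|_\infty+\max_{O\subset\{1,\dots,K\},\,|O|\le r}\ \sum_{k\in O}\tilde\rho_k|w_k^\top x_k|.$$
The weights solve the convex program
$$\omega_j(r,\kappa)=\min_{w\text{ feasible}}\{\|w\|_2+\kappa\,\mathcal B_r(w)\}.\tag{1}$$
Multiplying $\kappa$ by a factor $u\ge1$ multiplies $\omega_j$ by a factor between $1$ and $u$. The procedure consists of convex programs, a median and thresholding.

## 3 Theoretical Results

**Assumption 1 (Sparsity budgets).** Each $t_k$ is either zero or at least $2\log\{100(K+1)\}$.

Assumption 1 allows the number of sources to be exponential in the sparsity.

**Assumption 2 (Restricted eigenvalue).** There is $\phi\in(0,1]$ such that, for each $k$ with $t_k\ge1$, we have $\|\bar A_k\Delta\|_2\ge\phi\|\Delta\|_2$ whenever $\|\Delta_{J^c}\|_1\le3\|\Delta_J\|_1$ for some $J$ with $|J|\le t_k+1$.

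Assumption 2 is a standard form of the condition of Bickel et al. (2009). It is used only for upper bounds. In Theorems 1–3, the constants in lower bounds on $R_j$ are absolute, and those in upper bounds depend only on $\phi$.

### 3.1 Minimax Error for Given Designs

#### 3.1.1 Oracle results with known transferable sources

If the sources sharing coefficient $j$ are known, the others can be discarded and $r=0$.

**Theorem 1 (Known transferable sources).** Under Assumption 1, for arbitrary designs,
$$R_j(0)\ge c\,\omega_j(0,\ell^{-1/2}).$$
Under Assumption 2,
$$R_j(0)\le C\,\omega_j(0,\ell^{1/2}).$$

The two bounds differ by a factor of at most $C\ell$, whatever the designs and sample sizes. Theorem 4 shows that each is attained in some regime. For $K=0$, Theorem 1 says that the debiased Lasso with optimized weights is nearly minimax for each individual design satisfying Assumption 2.

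The theorem also relates partial and global similarity. By Donoho (1994), $\omega_j(0,1)$ is the order of the minimax error when each $\gamma_k$ is known to within $\ell_1$ distance $t_k$. So for estimating a shared coefficient, $t$ discrepancies of arbitrary size cost the same, up to logarithms, as an $\ell_1$ discrepancy of $t/\sqrt n$ on the usual scale of the coefficients.

#### 3.1.2 Adaptive results with unknown transferable sources

**Theorem 2 (Unknown transferable sources).** Under Assumption 1, for arbitrary designs,
$$R_j(2r)\ge c\,\omega_j(r,\ell^{-5/2}).$$
Under Assumption 2,
$$R_j(r)\le C\,\omega_j(r,\ell^{1/2}).$$
More precisely, under Assumption 2 and at every point of $\Theta_j(r)$, with probability at least $1-e^{-3\ell}$ all feasible $w$ satisfy
$$|\hat\theta(w)-\theta-w^\top\varepsilon|\le4L\,\mathcal B_r(w),\tag{2}$$
where $\varepsilon$ is the stacked noise vector.

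No majority of transferable sources is assumed. For weights that depend only on the designs, (2) gives the honest confidence interval $\hat\theta(w)\pm\{z\|w\|_2+4L\mathcal B_r(w)\}$, with $z$ a normal quantile.

Theorem 2 also gives the covariate-specific detection threshold. Use the weights for $\kappa=1$, and declare $j$ active when $|\hat\theta(w)|>4L\omega_j(r,1)$. With probability at least $1-2e^{-3\ell}$, this decision is correct whenever $\theta=0$ or $|\theta|>8L\omega_j(r,1)$. A union bound covers all $p$ covariates. Conversely, the proof of the lower bound shows that $\theta=0$ cannot be reliably tested in $\Theta_j(2r)$ against a value of order $\omega_j(r,\ell^{-5/2})$.

**Remark 2 (Logistic regression).** The lower bounds in Theorems 1 and 2 also hold for logistic responses, provided all entries of the $A_k$ are at most $c\ell^{-1/2}$ in absolute value. Section B gives the proof.

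### 3.2 Saturation of Information Transfer

#### 3.2.1 Arbitrary designs

**Theorem 3 (Saturation for all designs).** Suppose Assumption 1 holds, that $n_k=n$ and $t_k=t\ge1$ for $k\ge1$, and that the columns of $X^{(k)}$ have squared norm at most $n_k$. Then
$$\frac1p\sum_{j=1}^pR_j(0)^{-2}\le C\Big(n_0+\frac{\ell n^2}{t^2}+\frac np\,N\Big).$$
If all sources use the same design, then $R_j(0)^{-2}\le C(n_0+\ell n^2/t^2)$ for all but at most $2n$ covariates.

The result holds even for $t_0=0$, when the target has no other active covariate. Every source shares coefficient $j$, so the sample size counted by Zhang et al. (2024) is $n^{(j)}=N$. Without the gap, no procedure can deliver this for a typical covariate once $p\gg n$ and $N\gg n_0+\ell n^2/t^2$. The term $Nn/p$ appears because each source can make $n/2$ of its columns orthogonal to all the others.

#### 3.2.2 Gaussian designs

From now on, $n_k=n$ and $t_k=t\ge1$ for all $k\ge0$. We impose Assumption 1 and let $n\to\infty$ with $t\ell=o(n)$.

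**Theorem 4 (Rates for Gaussian designs).** Fix $\alpha\in(0,1)$ and let $p\ge n^{1+\alpha}$. Draw the designs with independent $N(0,1)$ entries and then hold them fixed. With probability tending to one, the following hold with constants depending only on $\alpha$.

(i) For $0\le r\le K$ and $0<\kappa\le1$,
$$\omega_j(r,\kappa)\asymp\frac1{\sqrt N}+\kappa\Big\{\frac{t\sqrt{\log p}}n+\frac r{(K+1)\sqrt n}\Big\}.$$

(ii) If $(K+1)t^2\le p^{1-\alpha}$, then
$$R_j(0)\asymp\frac1{\sqrt N}+\frac{t\log p}n.$$
The lower bound remains valid if all nonzero entries of every $\beta^{(k)}-\beta^{(0)}$ must have magnitude at least $\{\alpha\log p/(8n)\}^{1/2}$.

(iii) If $p\le n^{1/\alpha}$, $K\ge p^8$ and $t\log^2K\le n^{1-\alpha}$, then
$$R_j(0)\asymp\frac tn\sqrt{\frac{\log p}{\log K}}.$$

Part (i) separates sampling noise, leakage from other covariates, and non-transferable sources. Only the leakage term fails to decrease when transferable sources are added.

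Part (ii) adapts the construction of Cai and Guo (2017). It shows that a gap of order $(\log p/n)^{1/2}$ is needed even to estimate a fully shared coefficient at the pooled rate.

Part (iii) lies beyond that construction. It shows that the gain from a very large number of sources is of order $\sqrt{\log K}$ rather than $\sqrt K$.

#### 3.2.3 Random designs with covariate shift

In a fixed-design bound, the least favourable coefficients may depend on the designs. We now require them to be chosen before the designs are drawn. Let the rows of $X^{(k)}$ be independent $N(0,\Sigma_k)$, where the $\Sigma_k$ are unknown and $\|\Sigma_k-I\|_{\rm op}\le h$. Let $R^h$ be the minimax error over these covariances and $\Theta_j(0)$, with probability taken over both designs and noise.

**Theorem 5 (Covariate shift).** Without shift, $R^0\asymp N^{-1/2}$. For every fixed $h\in(0,1/2]$, if $p\ge n\exp(2\sqrt{\log N})$, then
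$$c\Big\{\frac1{\sqrt N}+\frac tn\,e^{-C_h\sqrt{\log N}}\Big\}\le R^h\le C\Big\{\frac1{\sqrt N}+\frac{t\ell}n\Big\}.$$

The case $h=0$ reflects the known benefit of knowing the design distribution (Cai and Guo, 2017; Javanmard and Montanari, 2018). The new assertion is the lower bound for $h>0$. When $K$ and $p\ge n^{1+\alpha}$ are polynomial in $n$, it gives
$$R^h\asymp N^{-1/2}+t\,n^{-1+o(1)},$$
however large the power of $n$ that defines $K$.

**Remark 3 (Denser targets).** In the random-design setting, suppose $\|\beta^{(0)}\|_0\le s$, $\|\beta^{(k)}-\beta^{(0)}\|_0\le t$, coefficient $j$ is shared, and $(s+t)\ell=o(n)$. Then the error $C\{N^{-1/2}+\ell s/N+\ell t/n\}$ is attainable with a best subset pilot, as shown in Section E.1. The saturation level is therefore set by the number of discrepancies and not by the sparsity of the target.

## 4 Conclusion

The value of a source for one covariate depends on that source's discrepancies on the other covariates. Program (1) quantifies this dependence for each collection of designs. It shows that pooled accuracy from many high-dimensional sources needs further structure, such as a gap, special designs, or precise knowledge of the covariate distributions.

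Several questions remain. Theorems 1 and 2 leave logarithmic factors, and Theorem 2 compares $r$ with $2r$ non-transferable sources. The estimator uses $t_k$, $r$, $\phi$ and the noise level. For targets much denser than the discrepancies, we do not have matching bounds design by design. For logistic regression we have proved only the lower bounds.

## Supplementary Material

### A. Sparse Imitation of a Dense Shift

Let $p_\mu$ be the density of $N(\mu,I)$. Total variation distance is half the $L^1$ distance.

**Lemma 1.** Let $M\ge1$ be an integer and $\bar b\in[0,\infty)^m$. For each $b$ with $|b_i|\le\bar b_i$ for all $i$, there is a random vector $\xi^b\in\mathbb R^m$, with law depending only on $(M,\bar b,b)$, that has the following properties.

(a) Its coordinates are independent. Coordinate $i$ is a sum of a Poisson number of jumps. This number has mean at most $4\sqrt M\,\bar b_i$, and each jump has magnitude at most $\sqrt M/4$.

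(b) For every $\mu$ and every matrix $V$ whose columns have norm at most one,
$$\mathrm{TV}\big(Ep_{\mu+V\xi^b},\ Ep_{\mu+Vb+V\xi^0}\big)\le2^{-M}\|b\|_1.$$

(c) If $\|\bar b\|_1\le t/(16\sqrt M)$, then $P(\|\xi^b\|_0>t)\le e^{-t/2}$.

*Proof.* Put $a=\sqrt M/4$. For polynomials $q$ of degree at most $M$, Bernstein's inequality gives $|q'(0)|\le(M/a)\sup_{[-a,a]}|q|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-a,a]$ with
$$|\nu|(\mathbb R)\le4\sqrt M,\qquad \int q\,d\nu=q'(0)\quad(\deg q\le M).$$
In particular, $\nu(\mathbb R)=0$.

For $\|v\|_2\le1$, the map $F(u)=p_{\mu+uv}$ is analytic with values in $L^1$, and
$$\|F(u)\|_1=e^{(\operatorname{Im}u)^2\|v\|_2^2/2}\le e^{M/2}\qquad(|u|\le\sqrt M).\tag{3}$$
By Cauchy's estimate, its $l$th Taylor coefficient has norm at most $e^{M/2}M^{-l/2}$. Hence
$$\Big\|\int F\,d\nu-F'(0)\Big\|_1\le4\sqrt M\,e^{M/2}\sum_{l>M}4^{-l}\le2^{1-M}.\tag{4}$$
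The last step uses $\sqrt M(\sqrt e/2)^M\le1$.

Let $\xi_i^b$ be compound Poisson with intensity measure
$$\Pi_i^b=\bar b_i|\nu|+b_i\nu.$$
This measure is nonnegative. Its mass $\bar b_i|\nu|(\mathbb R)$ does not depend on $b_i$. This proves (a). Part (c) follows from
$$P\{\mathrm{Poisson}(t/4)>t\}\le e^{-t/4}(e/4)^t\le e^{-t/2}.$$

For (b), let $\mu_\tau=\mu+V\{\xi^{\tau b}+(1-\tau)b\}$ for $0\le\tau\le1$. The law of $\xi_i^{\tau b}$ is
$$Q_{i,\tau}=e^{-\bar b_i|\nu|(\mathbb R)}\sum_{l\ge0}(\Pi_i^{\tau b})^{*l}/l!,$$
so $dQ_{i,\tau}/d\tau=b_i\,\nu*Q_{i,\tau}$ in total variation norm. With $V_i$ the columns of $V$,
$$\frac d{d\tau}Ep_{\mu_\tau}=\sum_ib_i\,E\Big[\int p_{\mu_\tau+uV_i}\,\nu(du)-\partial_up_{\mu_\tau+uV_i}\big|_{u=0}\Big].$$
By (4), the right side has $L^1$ norm at most $2^{1-M}\|b\|_1$. Integrating over $\tau$ gives (b). ∎

Thus the sparse vector $\xi^b$ acts like the dense vector $b$ plus a decoy $\xi^0$ whose law does not depend on $b$.

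We also use the following form of Le Cam's argument. Suppose two priors fix $\theta$ at values a distance $u$ apart. Suppose each puts mass at most $0.07$ outside the parameter space, and the two laws of the data are within $0.55$ in total variation. Then the minimax error is at least $u/2$. Indeed, a better estimator would give a test whose error probabilities sum to at most $0.34$, whereas every test has a sum of at least $0.45$.

### B. Proofs of Theorems 1 and 2

#### B.1 Upper bounds

Consider the entries of $\bar A_k^\top\varepsilon^{(k)}$ and the variables $v_k^\top\varepsilon^{(k)}/\|v_k\|_2$. These are at most $e^\ell$ standard normal variables. With probability at least $1-e^{-3\ell}$, all have magnitude at most $3\sqrt\ell$. We work on this event.

For $t_k\ge1$, the basic inequality for the Lasso puts its error $\Delta$ in the cone of Assumption 2. It also gives $\|\bar A_k\Delta\|_2^2\le18\sqrt{\ell(t_k+1)}\,\|\Delta\|_2$. Hence
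$$\|\Delta\|_2\le18\phi^{-2}\sqrt{\ell(t_k+1)},\qquad \|\hat\gamma_k-\gamma_k\|_1\le Lt_k.\tag{5}$$
The second bound is trivial for $t_k=0$. It follows that $|\hat\theta_k-\theta_k|\le L\rho_k$ for all $k$.

Among any $2r+1$ sources, at least $r+1$ have $\theta_k=\theta$. Therefore $|\check\theta-\theta|\le L\bar\rho$. Writing $c_k=\theta_k-\theta$, we get $|\hat\theta_k-\check\theta-c_k|\le2L\tilde\rho_k$. So $\hat c_k=0$ when $c_k=0$, and $|\hat c_k-c_k|\le4L\tilde\rho_k$ otherwise. Now (2) follows from
$$\hat\theta(w)-\theta=w^\top\varepsilon+\sum_kw_k^\top A_k(\gamma_k-\hat\gamma_k)+\sum_k(c_k-\hat c_k)\,w_k^\top x_k.$$

Take $w$ optimal for $\kappa=\sqrt\ell$. Since $P(|w^\top\varepsilon|>2\|w\|_2)<0.05$ and $e^{-3\ell}\le1/64$, both upper bounds follow.

#### B.2 A dual description of the program

The objective in (1) is the support function of a symmetric convex body $\mathcal C$. This body is the sum of the Euclidean unit ball and the set of vectors $\big(\kappa A_kd_k+\kappa\lambda_k\tilde\rho_kx_k\big)_{k}$ with
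$$\|d_k\|_1\le t_k,\qquad \lambda_0=0,\qquad \|\lambda\|_\infty\le1,\qquad \|\lambda\|_1\le r.$$
By the supporting hyperplane theorem, $\omega=\omega_j(r,\kappa)$ is the largest number with $\omega(x_0,\dots,x_K)\in\mathcal C$. So there are such $d_k$ and $\lambda$ with
$$\omega x_k=z_k+\kappa A_kd_k+\kappa\lambda_k\tilde\rho_kx_k,\qquad \sum_k\|z_k\|_2^2\le1.\tag{6}$$
The same argument for a single dataset gives
$$\rho_kx_k=m_k+A_kg_k,\qquad \|m_k\|_2\le1,\quad \|g_k\|_1\le t_k.\tag{7}$$

Put $M=\lceil\log_2\{100p(K+1)\}\rceil\asymp\ell$. We construct two priors, indexed by $\iota\in\{0,1\}$, with $\theta=\iota\omega$. All draws are independent across datasets.

#### B.3 Lower bound in Theorem 1

Take $r=0$ and $\kappa=1/(16\sqrt M)$, so that $\lambda=0$ in (6). In dataset $k$, apply Lemma 1 with $\bar b=\kappa|d_k|$, where absolute values are taken entrywise. Set
$$\theta_k=\iota\omega,\qquad \gamma_k=\xi_k^{-\iota\kappa d_k}.$$
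If $t_k=0$, then $\gamma_k=0$. By Lemma 1(c) and Assumption 1, each prior puts mass at most $0.01$ outside $\Theta_j(0)$.

By Lemma 1(b), replacing every $\gamma_k$ by $-\iota\kappa d_k+\xi_k^0$ changes the law of the data by at most $2^{-M}\sum_kt_k\le0.01$. By (6), the mean of dataset $k$ then becomes $\iota z_k+A_k\xi_k^0$. Given the decoys, the two stacked means differ by a vector of norm at most one. Pinsker's inequality bounds the remaining total variation by $1/2$. Hence $R_j(0)\ge\omega/2$. ∎

#### B.4 Lower bound in Theorem 2

For $r=0$ the claim follows from Theorem 1. Let $r\ge1$, and take $\eta=1/(16M^2)$ and $\kappa=\eta/(80\sqrt M)$.

At most $2r$ sources have $\rho_k<\bar\rho$. Split them into two groups of size at most $r$. Under both priors, give them $\gamma_k=0$, with $\theta_k=0$ in one group and $\theta_k=\omega$ in the other. Their data have the same law under both priors. Under either prior, at most $r$ of them are non-transferable.

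Every remaining dataset has $\tilde\rho_k=\rho_k$. For such $k$, let $\zeta_k^\iota$ be the scalar variable of Lemma 1 with $\bar b=\kappa|\lambda_k|/\eta$ and $b=-\iota\kappa\lambda_k/\eta$. Its expected number of jumps is at most $|\lambda_k|/20$, and $\zeta_0^\iota=0$. Define
$$\theta_k=\iota\omega+\eta\rho_k\zeta_k^\iota,\qquad b_k=-\iota\kappa d_k-(\eta\zeta_k^\iota+\iota\kappa\lambda_k)\,g_k.$$
By (6) and (7),
$$\theta_kx_k+A_kb_k=\iota z_k+(\eta\zeta_k^\iota+\iota\kappa\lambda_k)\,m_k.\tag{8}$$

Outside an event of probability $(K+1)20^{-M}<0.001$, every $\zeta_k^\iota$ has at most $M$ jumps. Then $|\eta\zeta_k^\iota|\le1/(64\sqrt M)$, and entrywise
$$|b_k|\le\bar b_k:=\frac{|d_k|+|g_k|}{32\sqrt M},\qquad \|\bar b_k\|_1\le\frac{t_k}{16\sqrt M}.$$
Given $\zeta_k^\iota$, draw $\gamma_k=\xi_k^{b_k}$ using the nonrandom envelope $\bar b_k$. If there are more than $M$ jumps, set $\gamma_k=0$.

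By Markov's inequality, more than $r$ of the $\zeta_k^\iota$ are nonzero with probability at most $1/20$. Together with Lemma 1(c), this shows that each prior puts mass at most $0.06$ outside $\Theta_j(2r)$.

We now apply Lemma 1(b) twice.

1. Conditionally on $\zeta_k^\iota$, replace $\gamma_k$ by $b_k+\xi_k^0$. The decoy $\xi_k^0$ is independent of $\zeta_k^\iota$, and the mean becomes (8) plus $A_k\xi_k^0$.
2. Conditionally on $\xi_k^0$, use the single direction $\eta m_k$ to replace $\eta\zeta_k^1+\kappa\lambda_k$ by $\eta\zeta_k^0$.

Over both priors and all datasets, these replacements and the exceptional event cost less than $0.05$. The resulting means are $\iota z_k+\eta\zeta_k^0m_k+A_k\xi_k^0$. As in B.3, the remaining total variation is at most $1/2$. Thus $R_j(2r)\ge\omega_j(r,\kappa)/2$, where $\kappa\asymp\ell^{-5/2}$. ∎

#### B.5 Proof of Remark 2

Now let $p_\mu$ be the law of independent binary responses with log odds $\mu$. For real $a$ and $|b|\le1$,
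$$\frac{1+e^a}{|1+e^{a+ib}|}\le\frac1{\cos(b/2)}\le e^{b^2/2}.$$
So the upper bound in (3) holds whenever $\|v\|_2\le1$ and $\|v\|_\infty\le M^{-1/2}$. This covers the columns of $A_k$ and the directions $\eta m_k$. Also $\mathrm{KL}(p_\mu,p_{\mu+z})\le\|z\|_2^2/8$. These are the only properties of $p_\mu$ used in the lower bounds. ∎

### C. Proof of Theorem 3

Let $a_1,\dots,a_p$ be the unit columns of a source. Call $j$ *isolated* in that source if some $u_j$ has $u_j^\top a_j=1$ and $|u_j^\top a_i|\le(2n)^{-1/2}$ for all $i\ne j$.

We count isolated covariates by the classical rank argument (Alon, 2009). If there are $m$ of them, the $m\times m$ matrix $G=(u_j^\top a_i)$ has trace $m$ and rank at most $n$. Hence
$$m^2\le n\|G\|_F^2\le nm+m^2/2,$$
and $m\le2n$. If $K_j$ is the number of sources in which $j$ is isolated, then $\sum_jK_j\le2nK$.

If $j$ is not isolated in source $k$, then $|w_k^\top x_k|\le\sqrt2\,n\|A_k^\top w_k\|_\infty$ for every $w_k$. Thus each feasible $w$ satisfies
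$$1\le(n_0+nK_j)^{1/2}\|w\|_2+\frac{\sqrt2\,n}t\,\mathcal B_0(w).$$
Theorem 1 gives $R_j(0)^{-2}\le C(n_0+nK_j+\ell n^2/t^2)$. Averaging over $j$ proves the first claim. With a common design, $K_j=0$ for all but at most $2n$ covariates, which proves the second. ∎

### D. Proof of Theorem 4

We use four standard facts about Gaussian matrices. By a union bound, they hold in all datasets with probability tending to one.

- All column norms lie in $[\sqrt n/2,2\sqrt n]$.
- Assumption 2 holds with an absolute $\phi$ (Raskutti et al., 2010).
- Every submatrix $U$ of $\bar A_k$ with at most $3t+2$ columns has $\|U^\top U-I\|_{\rm op}\le C\sqrt{t\log p/n}$.
- $\|A_k^\top v\|_\infty\ge c\sqrt{\log p/n}\,\|v\|_2$ for all $v$.

The last is the quotient property (Foucart and Rauhut, 2013, Chapter 11). It states that a standard Gaussian $n\times q$ matrix $G$ with $q\ge2n$ has $\|G^\top v\|_\infty\ge c\sqrt{\log(eq/n)}\,\|v\|_2$ for all $v$, with probability at least $1-e^{-cn}$.

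Put $v_k^\circ=x_k/\|x_k\|_2^2$ and $\mu_k=\|A_k^\top v_k^\circ\|_\infty$. Then $\mu_k\le4G_k/n$, where the $G_k$ are independent maxima of $p-1$ absolute standard normal variables. Each $G_k$ has mean at most $\sqrt{2\log(2p)}$ and variance at most one. So we may also assume that $\mu_0$ and the average of the $\mu_k$ are at most $C\sqrt{\log p}/n$. Let $w_k^\circ=v_k^\circ/(K+1)$.

#### D.1 Part (i)

For the upper bound, insert $w^\circ$ in (1) and use $\tilde\rho_k\le\rho_k+\rho_0\le4/\sqrt n+t(\mu_k+\mu_0)$.

For the lower bound, take a feasible $w$ and put $S=\sum_k|w_k^\top x_k|\ge1$. Cauchy–Schwarz gives $S\le2\sqrt N\|w\|_2$. The quotient property gives $S\le Cn\mathcal B_r(w)/(t\sqrt{\log p})$. For $r\ge1$, the bound $\tilde\rho_k\ge1/(2\sqrt n)$ gives
$$S\le2\sqrt n\,\|w\|_2+2\sqrt n\,(K/r)\,\mathcal B_r(w).$$
These three inequalities yield the three terms.

#### D.2 Part (ii)

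Here $\ell\asymp\log p$, so (2) with $w=w^\circ$ gives the upper bound. The lower bound $cN^{-1/2}$ follows by taking all $\gamma_k=0$.

For the other term, form $t$ disjoint groups of $q=\lfloor(p-1)/t\rfloor$ covariates other than $j$. Let $u$ have the entry $t^{-1/2}$ at one uniformly chosen position in each group, and zeros elsewhere. Draw $u$ independently in each dataset, and put $\tau^2=\alpha t\log p/(8n)=o(1)$.

For a sign $\pm$, let $(x,y^\circ,z)$ be centred Gaussian with identity covariance, except that
$$\operatorname{Cov}(z,x)=\tau u,\qquad \operatorname{Cov}(z,y^\circ)=\pm\tau u.$$
Here $x$ is covariate $j$ and $z$ collects the others. Then
$$E(y^\circ\mid x,z)=\pm\frac{\tau u^\top z-\tau^2x}{1-\tau^2},\qquad \operatorname{Var}(y^\circ\mid x,z)=\sigma^2:=\frac{1-2\tau^2}{1-\tau^2}.$$
The response $y=y^\circ/\sigma$ follows our model and obeys the stated gap. The two values of $\theta$ differ by at least $2\tau^2$.

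Let $f_u$ be the density of $(x,y^\circ,z)$ and $f_0$ the standard Gaussian density. Gaussian integration gives
$$\int f_uf_{u'}/f_0=(1-2\tau^2u^\top u')^{-1}\le e^{4\tau^2u^\top u'}.$$
For independent draws, $t\,u^\top u'$ is $\mathrm{Binomial}(t,1/q)$. So for either sign, the law of all the data satisfies, relative to the standard Gaussian law,
$$1+\chi^2\le(1+p^{\alpha/2}/q)^{t(K+1)}\longrightarrow1.$$

The designs have the same marginal law under both signs, and this law is within $o(1)$ of the standard Gaussian law in total variation. Thus, for a set of designs of Gaussian probability tending to one, the two conditional laws of the responses are within $1/2$ of each other. These conditional laws are fixed-design mixtures, whose priors are the laws of the coefficients given the designs. Le Cam's argument completes the proof.

#### D.3 Part (iii)

Here $\ell\asymp\log K$, so Theorem 1 and part (i) give the lower bound. For the upper bound we use a Fourier correction in the spirit of Cai and Jin (2010).

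Let $T=\frac12\sqrt{\log K}$ and $m=\lceil3/\alpha^2\rceil$. By solving a Vandermonde system, choose constants $a_l$ such that
$$g(u)=\sum_{l=1}^ma_l\sin(lu/m)$$
satisfies $|g(u)-u|\le C|u|^m$ for $|u|\le1$. Define
$$f(u)=u-\frac{g(Tu)}T,\qquad \hat f(U)=U-\frac1T\sum_{l=1}^ma_le^{(lT/m)^2}\sin(lTU/m).$$
If $U\sim N(u,2)$, then $\hat f(U)$ has mean $f(u)$ and standard deviation at most $CK^{1/4}$.

Work in one dataset and drop the index $k$. Write its mean as $\bar Ab$. Adding and subtracting an independent standard Gaussian vector gives independent copies $y',y''\sim N(\bar Ab,2I)$.

Fit the Lasso to $y'$ with its penalty multiplied by $\sqrt2$. Keep the $t+1$ largest entries and call the result $\hat b$. This truncation at most doubles the $\ell_2$ error. By (5), with probability tending to one, $\Delta=b-\hat b$ has $\|\Delta\|_2\le C\sqrt{t\ell}$ in every dataset. Condition on the copies $y'$, and set
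$$\tilde b=\hat b+\hat f\{\bar A^\top(y''-\bar A\hat b)\},$$
with $\hat f$ applied entrywise.

Let $z=(\bar A^\top\bar A-I)\Delta$, so that $E\tilde b_i-b_i=f(\Delta_i+z_i)-\Delta_i$. Let $J$ consist of the support of $\Delta$ and the indices of the $t$ largest $|z_i|$. Then $|J|\le3t+2$, and for large $n$,
$$\|z_J\|_2\le C\sqrt{t\log p/n}\,\sqrt{t\ell}\le\sqrt t\,n^{-\alpha/3}/T.$$
On $J$, the bias of coordinate $i$ is at most $|z_i|+C/T$. Off $J$, we have $\Delta_i=0$ and $T|z_i|\le n^{-\alpha/3}$, so the bias is at most $Cn^{-\alpha m/3}/T\le C/(pT)$. Therefore
$$\|E\tilde b-b\|_1\le Ct/T.$$

The estimate $v_k^{\circ\top}(y''-A_k\tilde b_{-j})$ of $\theta$ thus has conditional bias at most $C\mu_kt/T$ and standard deviation at most $CpK^{1/4}$. Average these conditionally independent estimates. The bias of the average is at most $Ct\sqrt{\log p}/(nT)$. Its standard deviation is at most $CpK^{-1/4}\le C/p$, which is of smaller order by Assumption 1. Chebyshev's inequality completes the proof. ∎

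### E. Proof of Theorem 5

#### E.1 Upper bounds and Remark 3

The lower bound $cN^{-1/2}$ again follows by taking all $\gamma_k=0$ and $\Sigma_k=I$.

For $h=0$, fit the Lasso on half of each dataset. By (5), its $\ell_2$ error on the scale of $\beta^{(k)}$ is $o(1)$ in every dataset. On the other half, condition on these fits. Then $y-X_{-j}\hat\beta_{-j}$ equals $\theta x$ plus centred Gaussian errors that are independent of $x$ and have variance at most two. Pooled least squares has error $O(N^{-1/2})$.

For $h\le1/2$, the first two facts in Section D still hold. Let $u_k$ be the $j$th column of $X^{(k)}\Sigma_k^{-1}$. It is independent of the other columns of $X^{(k)}$, and $Eu_k^\top x_k=n$. With probability tending to one, the feasible weights $w_k=u_k/\sum_lu_l^\top x_l$ satisfy
$$\|w\|_2\le\frac C{\sqrt N},\qquad \max_k\|X_{-j}^{(k)\top}w_k\|_\infty\le\frac{C\sqrt{n\ell}}N,\qquad \Big\|\sum_kX_{-j}^{(k)\top}w_k\Big\|_\infty\le C\sqrt{\frac\ell N}.\tag{9}$$
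These constraints are convex and involve only the designs. So feasible weights satisfying them can be found without knowing the $\Sigma_k$. Inserting such weights in (2) gives the upper bound.

For Remark 3, use least squares under the stated sparsity constraints as the pilot, and let $\Delta_k$ be its error for $\beta^{(k)}$. The basic inequality, a union bound over supports, and the sparse eigenvalues of Gaussian designs give
$$n\sum_k\|\Delta_k\|_2^2\le C(s+Kt)\ell.$$
Call a coordinate *contested* if $\Delta_k$ and $\Delta_0$ differ there for at least $(K+1)/2$ values of $k$. There are at most $4t$ contested coordinates. Let $b$ vanish on them and equal $\Delta_0$ elsewhere, and put $d_k=\Delta_k-b$. Then $\|b\|_0\le2s$, $\|d_k\|_0\le6t$ and $N\|b\|_2^2\le2n\sum_k\|\Delta_k\|_2^2$. By Cauchy–Schwarz,
$$\sqrt N\,\|b\|_1+\sqrt n\sum_k\|d_k\|_1\le C\{s+(K+1)t\}\sqrt\ell.$$
By (9), the estimator $\sum_kw_k^\top(y^{(k)}-X_{-j}^{(k)}\hat\beta_{-j}^{(k)})$ differs from $\theta+w^\top\varepsilon$ by at most $C\ell(s/N+t/n)$.

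#### E.2 Lower bound for $h>0$

We first hide the sign of $\theta$ behind a chain of dense correlations, and then apply Lemma 1. The chain follows the idea of Krylov lower bounds. See Kong and Valiant (2018) for related limits under unknown covariance. Put
$$\lambda=\sqrt{\log N},\qquad D=\lceil8\lambda\rceil,\qquad d=n\lceil e^\lambda\rceil,\qquad \tau=h/32.$$
For large $n$ we have $Dd<p$. We use covariate $j$, denoted by $x$, and $D$ blocks $z_1,\dots,z_D\in\mathbb R^d$. The remaining covariates are independent standard normal variables with zero coefficients. The construction is repeated independently in each dataset.

*Step 1: a dense model.* Let $\Gamma$ be the tridiagonal matrix indexed by $0,\dots,D+1$, with diagonal entries $1-2\tau$ and adjacent entries $\tau$. Then $(1-4\tau)I\preceq\Gamma\preceq I$, so $B=\Gamma^{-1}-I$ satisfies $0\preceq B\preceq8\tau I$.

For $u=(u_1,\dots,u_D)$, put $f=(x,u_1^\top z_1,\dots,u_D^\top z_D,v)$. Let $(x,z,v)$ have density
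$$\exp(-f^\top Bf/2)/\mathcal Z(u)$$
relative to the standard Gaussian law, where $\mathcal Z(u)\le1$ is the normalizing constant. Give $u$ the prior
$$\pi(du)\propto\mathcal Z(u)^n\prod_{i=1}^DN(0,I/d)(du_i).$$

If $\max_i\|u_i\|_2\le2$, the precision matrix of $(x,z,v)$ lies between $I$ and $(1+h)I$. The covariance of $(x,z)$ is then admissible, and $\mathcal Z(u)\ge(1+h)^{-(D+2)/2}\ge e^{-D}$. Consequently,
$$\pi\big(\max_i\|u_i\|_2>2\big)\le2De^{nD-d/2}\le e^{-n}.$$
Since $\mathcal Z$ depends only on the norms of the $u_i$, their directions are uniform under $\pi$. So with probability tending to one, all datasets have admissible covariances and
$$\max_i\|u_i\|_\infty\le C\sqrt{\log N/d}.\tag{10}$$

The last row of the precision matrix gives the regression of $v$ on $(x,z)$:
$$v=a_0x+\sum_{i=1}^Da_iu_i^\top z_i+e,\qquad a_i=-\frac{(\Gamma^{-1})_{D+1,i}}{(\Gamma^{-1})_{D+1,D+1}}.$$
The Gaussian error $e$ has variance at most one. Neither this variance nor the $a_i$ depend on $u$. Also $|a_i|\le1$, and the cofactor formula gives $|a_0|\ge\tau^{D+1}/2$.

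For $0<\eta\le1$, let $y$ be $\pm\eta v$ plus independent Gaussian noise that brings the residual variance to one. This is a linear model with $\theta=\pm\eta a_0$ in every dataset. Its other coefficients form the dense vector $b=\pm\eta(a_1u_1,\dots,a_Du_D)$.

*Step 2: the sign is hidden.* Let $Z_i$ be the $n\times d$ data matrix of block $i$, and put $S_i=Z_iZ_i^\top/d$. From now on $x,v\in\mathbb R^n$ denote sample vectors.

The factor $\mathcal Z(u)^n$ in the prior cancels the normalizing constant of the likelihood. Therefore, given $Z_1,\dots,Z_D$, the vector $(x,Z_1u_1,\dots,Z_Du_D,v)$ is centred Gaussian with precision matrix
$$\Gamma^{-1}\otimes I_n+E,\qquad E=\operatorname{diag}(0,\,S_1^{-1}-I,\,\dots,\,S_D^{-1}-I,\,0).$$

Given $u$, the rows of $Z_i$ are standard Gaussian orthogonally to $u_i$ and have variance at most one along $u_i$. The usual bounds on Gaussian singular values give
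$$\|E\|_{\rm op}\le C\sqrt{n/d}\le e^{-\lambda/4}$$
outside an event of probability $CDe^{-n}$.

Write $\mathbf G=\Gamma\otimes I_n$. The conditional covariance is $\sum_{m\ge0}(-1)^m\mathbf G(E\mathbf G)^m$, and its eigenvalues lie in $[1/3,2]$. The $m$th term has block bandwidth $m+1$. So only terms with $m\ge D$ contribute to the covariance of $x$ and $v$. That block has operator norm at most $2e^{-\lambda D/4}\le2N^{-2}$.

By Pinsker's inequality, the conditional laws of $(x,v)$ and $(x,-v)$ are within $C\sqrt n\,N^{-2}$ in total variation. Sum over the $K+1$ datasets and use $\log N=o(n)$. The two dense models are then within $o(1)$ of each other.

*Step 3: making the coefficients sparse.* Take $M=\lceil2\log_2N\rceil$, the constant envelope $\bar b_i=t/(16\sqrt M\,Dd)$ on all $Dd$ coordinates, and
$$\eta=\frac{c\,t}{D\sqrt{nd}\,\log N}.$$
For small $c$, (10) puts $2\sqrt n\,b$ inside this envelope. Replace $b$ by $\xi^{2\sqrt nb}/(2\sqrt n)$, drawn independently of the design given $u$. On the exceptional events of Step 1, use any admissible parameter with the same $\theta$. By Lemma 1(c), each prior puts mass at most $0.01$ outside the parameter space.

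With probability tending to one, all block columns have norm at most $2\sqrt n$. Apply Lemma 1(b) conditionally on $u$ and the design, with $V=(Z_1,\dots,Z_D)/(2\sqrt n)$. Summed over the datasets, its error is at most $(K+1)t/N^2=o(1)$.

So for either sign, the sparse model is within $o(1)$ of the dense model with $V\xi^0$ added to the response. This addition depends neither on $u$ nor on the sign, so it cannot increase the distance in Step 2. Le Cam's argument gives
$$R^h\ge\eta|a_0|\ge\frac tn\,e^{-C_h\sqrt{\log N}}.\qquad∎$$
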